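# A Square-Root Law for Memory versus Time in Mapping with Unknown Heading at High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many scans a recursive filter with $S$ bits of memory needs to build a dense map when its heading is unknown. The map is a range profile with $M$ Fourier coefficients of comparable magnitude. Each scan has a uniformly random heading and Gaussian noise of variance $\sigma^2\ge CM\log^3M$. For $S\ge CM\log\sigma$ and constant accuracy, the answer is $\sigma^6/\min\{M,\sqrt S\}$. Hence nearly quadratic memory is needed to keep up with the exact Bayes filter, and every filter with nearly linear memory is slower by a factor of nearly $\sqrt M$. A hybrid scheme attains the bound: it treats about $\sqrt S$ coefficients jointly and maps the rest by averaging. Computing time is not restricted. The result extends to a Simultaneous Localization and Mapping (SLAM) problem with fixed odometry noise, with further logarithmic factors.

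## 1 Introduction

This paper asks how much a robot must remember in order to map efficiently from uncertain poses. The usual explanation of the cost of SLAM is that pose errors correlate the map components, so that a filter has to carry these correlations [2]. Frese [3] proposed that an ideal solution should nevertheless combine near-optimal map quality with linear storage.

Chakravorty and Saha [1] identify the conflict between computation and consistency as the central difficulty. They propose a hybrid scheme that treats $N$ features jointly, at cost $O(N^2)$, and maps the remaining $M$ components by frequentist averaging, at cost $O(M)$. Their guarantee is asymptotic. It does not say what is lost by dropping the correlations, whether the quadratic part is needed, or whether another kind of filter would make better use of the same memory.

We answer these questions for a robot that takes very noisy panoramic range scans at unknown headings. In Theorem 1 we prove the following, up to logarithmic factors.

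- A hybrid scheme with memory $N^2+M$ needs $\sigma^6/N$ scans to obtain a first map. It then refines that map at the unrestricted minimax rate, using linear memory.
- For $\sqrt M\le N\le M$, no filter of any kind with that much memory obtains a first map sooner.

Thus, in this model, the division of labour proposed in [1] is nearly optimal, and its quadratic part cannot be removed without losing speed.

In statistics, our model is called continuous multireference alignment. Its sample complexity grows as $\sigma^6$ [4]. Dou, Fan and Zhou [5] found the dependence on $M$, for unrestricted memory, in the regime $\sigma^2\gtrsim M$. The standard one-pass method stores the bispectrum, which has order $M^2$ entries [6]. Estimating low frequencies first is known as frequency marching [6, 7], and our scheme uses that idea. We know of no earlier memory lower bound for this model.

Memory lower bounds are known for parity learning [8, 9], correlation detection [10], tensor PCA [11] and planted structures [12]; see also [13]. As in [10, 11], we cut the data into windows and regard the filter state as a message. The difficulty here is that the filter learns about $\sqrt S$ bits of the map before it can estimate anything, and it can use them to decide what to record next. We control this feedback with a moment inequality (Proposition 3). The accompanying truncation of likelihood ratios is in the spirit of [14].

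Our model has a one-dimensional pose and a fully visible profile, so it differs from the occupancy grid of [1]. We count scans and memory, and we do not claim that the searches in our scheme run in polynomial time.

Section 2 states the model and the theorem. Section 3 constructs the scheme, and Section 4 proves the lower bound. Section 5 treats SLAM with odometry.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb T$ for the complex unit circle and $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the operator, Frobenius and $L^p$ norms.

### 2.1 Model

A robot turns in place in a room whose range profile is a trigonometric polynomial of degree $M$. It has $2M+1$ equally spaced beams with independent $N(0,\sigma^2)$ range errors. Take the unitary Fourier transform of a scan and discard the mean. A scan at heading $\theta$ is then

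$$y_k=x_ke^{ik\theta}+\sigma\xi_k,\qquad k=1,\dots,M.\tag{1}$$

The $\xi_k$ are independent circular complex Gaussians with $E|\xi_k|^2=1$, drawn afresh for each scan. We use the following class of maps, as in [5].

**A 1** *The map satisfies $x_k=r_ku_k$, with amplitudes $r_k\in[1/2,2]$ and phases $u_k\in\mathbb T$.*

Write $x^\theta=(x_ke^{ik\theta})_k$. An estimate $\hat x$ has *accuracy* $\varepsilon$ if $\min_\theta|\hat x-x^\theta|\le\varepsilon|x|$.

An *$S$-bit filter* keeps one of $2^S$ states between scans. Its next state is an arbitrary measurable function of its state, the new scan, the time, and a random seed independent of the data. Its output is a function of the final state and the seed.

### 2.2 Problem Formulation

**Problem 1** ***Known headings.*** *Estimate $x$ when every scan comes with its heading.*

**Problem 2** ***Unknown headings.*** *Estimate $x$ when the headings are independent, uniform and unobserved.*

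In Problem 1, the average of the de-rotated scans is a sufficient statistic, so $M$ running sums are enough.

We study Problem 2 for $\sigma^2\gg M$. This is the regime in which data association fails even if the map is known, since the laws of a scan at any two headings have relative entropy at most $16M/\sigma^2$.

**Theorem 1** *Consider Problem 2 under A 1, with $M\ge C$.*

*(a) Let $\sigma^2\ge M$, $C\le N\le M$ and $0<\varepsilon\le1/2$. There is a filter with $C(N^2+M)\log(\sigma/\varepsilon)$ bits that reaches accuracy $\varepsilon$ on every map, with probability at least $2/3$, using at most*

$$C\sigma^6\Big(\frac1N+\frac1{M\varepsilon^2}\Big)\ \text{ scans.}$$

*(b) Let $\sigma^2\ge CM\log^3M$ and $S\ge M$. Fix any amplitudes, and let the phases be independent and uniform. Every $S$-bit filter that reaches accuracy $1/2$ with probability at least $1/2$ uses at least*

$$\frac{c\,\sigma^6}{\min\{M,\sqrt S\}\,\log^{11}M}\ \text{ scans.}$$

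*With unlimited memory, at least $c\sigma^6/M$ scans are needed.*

Taking $N$ of order $\min\{M,\sqrt{S/\log\sigma}\}$ gives the law stated in the abstract. Under the prior in (b), the exact Bayes filter needs order $\sigma^6/M$ scans. A filter with $S\ge M$ bits that is at most $F$ times slower, for $F\geq1$, must have $S\ge cM^2/(F^2\log^{22}M)$. The second term in (a) is the minimax rate of [5].

### 2.3 Known Inequalities

We use four published facts.

**F1** [15]. Let $a$ be uniform on $\mathbb T^M$, and let $\mathcal A\subset\mathbb T^M$ have probability at least $1/2$. The Euclidean distance $D$ from $a$ to the convex hull of $\mathcal A$ satisfies $Ee^{D^2/16}\le2$.

**F2** [16]. Let $A_k$ be fixed $n_1\times n_2$ matrices, and let $a_k$ be independent uniform signs. Then

$$E\Big\|\sum a_kA_k\Big\|\le\sqrt{2\ln(n_1+n_2)}\,\max\Big\{\Big\|\sum A_kA_k^*\Big\|,\Big\|\sum A_k^*A_k\Big\|\Big\}^{1/2}.$$

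By symmetry, the same holds for $a_k$ uniform on $\mathbb T$. The two square roots in the maximum are the norms of the matrices obtained by placing the $A_k$ side by side and by stacking them.

**F3** [17]. For independent positive semidefinite $n\times n$ matrices $T_i$,

$$E\Big\|\sum T_i\Big\|\le2\Big\|\sum ET_i\Big\|+C\ln(2n)\,E\max_i\|T_i\|.$$

**F4** Let $X_1,\dots,X_n$ be independent centred polynomials of degree at most three in Gaussian variables, with $\|X_i\|_2\le K$. Then, for $p\ge2$,

$$\Big\|\sum X_i\Big\|_p\le CK(\sqrt{np}+p^{3/2}).$$

This combines Gaussian hypercontractivity [18], which gives $\|X_i\|_p\le CKp^{3/2}$, with the moment bound for sub-Weibull sums [19].

## 3 The Hybrid Mapping Approach

We now prove Theorem 1(a). For $u,v\in\mathbb T^m$, define

$$B(u)=(u_ju_k\bar u_{j+k})_{j,k\ge1,\ j+k\le m},\qquad \operatorname{dist}(u,v)=m^{-1/2}\min_\theta|u-v^\theta|.$$

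The vector $B(u)$ is invariant under rotation. It also determines $u$ stably, as we show by reduction to the Fourier analysis of the linearity test [20].

**Proposition 1** *If $m\ge8$, then $\operatorname{dist}(u,v)\le C|B(u)-B(v)|/m$.*

**Proof:** Put $f_k=u_k\bar v_k$ and $\delta=|B(u)-B(v)|/m$. Then

$$\sum_{j+k\le m}|f_jf_k-f_{j+k}|^2=m^2\delta^2.$$

Some integer $n\in[m/4,m/2]$ therefore satisfies $\sum_{j\le m-n}|f_jf_n-f_{j+n}|^2\le8m\delta^2$. Rotating $f$ changes none of these quantities, so we may assume $f_n=1$.

Let $\phi$ be the $n$-periodic sequence that agrees with $f$ on $1,\dots,n$. Since $m\le4n$, the last bound gives $\sum_{k\le m}|f_k-\phi_k|^2\le Cm\delta^2$. Since $2n\le m$, it follows that

$$n^{-2}\sum_{j,k\le n}|\phi_j\phi_k-\phi_{j+k}|^2\le C\delta^2.$$

In terms of the normalized Fourier coefficients on $\mathbb Z/n\mathbb Z$, the left side equals $2-2\sum_s|\hat\phi(s)|^2\operatorname{Re}\hat\phi(s)$. Also $\sum_s|\hat\phi(s)|^2=1$. Hence $2-2\operatorname{Re}\hat\phi(s)\le C\delta^2$ for some $s$. This says that $\phi$ is within root mean square distance $C\delta$ of the sequence $e^{2\pi isk/n}$. The same then holds for $f$ on $1,\dots,m$. *Q.E.D.*

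The scheme works in *rounds*. A round of size $m$ uses the first $m$ coefficients of $2n$ new scans.

The first $n$ scans estimate the amplitudes. We let $\hat r_k^2$ be the average of $|y_k|^2-\sigma^2$, clipped to $[1/4,4]$. Then $E(\hat r_k-r_k)^2\le C\sigma^4/n$.

For the other $n$ scans, let $\bar b$ be the average of the vectors

$$b_{jk}=\frac{y_jy_k\bar y_{j+k}}{\hat r_j\hat r_k\hat r_{j+k}},\qquad j+k\le m.$$

All these statistics are invariant under rotation, and so is the law of the noise. We may therefore compute as if every heading were zero.

Let $b^\circ=E[\bar b\mid\hat r]$. Since $Ey_jy_k\bar y_{j+k}=x_jx_k\bar x_{j+k}$ and $m\le\sigma^2$,

$$E|b^\circ-B(u)|^2\le Cm\sum_{k\le m}E(\hat r_k-r_k)^2\le Cm\sigma^6/n.\tag{2}$$

Next fix $\hat r$ and a unit vector $v$, and expand $\langle b-b^\circ,v\rangle$ in the noise variables. A monomial with two or three noise factors arises from a bounded number of pairs $(j,k)$. These terms therefore have $L^2$ norm at most $C\sigma^3$. A single noise factor arises from at most $3m$ pairs, so the linear terms have norm at most $C\sigma\sqrt m\le C\sigma^3$. By F4, conditionally on $\hat r$,

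$$\|\langle\bar b-b^\circ,v\rangle\|_p\le C\sigma^3\big(\sqrt{p/n}+p^{3/2}/n\big),\qquad p\ge2.\tag{3}$$

### 3.1 The Joint Stage

This stage plays the role of the Bayesian part of [1], although it uses least squares. Let $e_0>0$ be a small constant, fixed in Section 3.2. Let $\mathcal G$ be a finite $\gamma$-net of $\mathbb T$, where the constant $\gamma$ is small compared with $e_0$.

**Estimator E1:** *Run one round of size $N$ with $n=\lceil C'\sigma^6/N\rceil$, storing all of $\bar b$. Return a minimizer $\hat u$ of $|\bar b-B(v)|$ over $v\in\mathcal G^N$.*

Let $u^\circ\in\mathcal G^N$ be nearest to $u$, so that $|B(u^\circ)-B(u)|\le3\gamma N$. Put $D=B(\hat u)-B(u^\circ)$. Minimality gives $|D|^2\le2\operatorname{Re}\langle\bar b-B(u^\circ),D\rangle$. If $D\ne0$, it follows that

$$|D|\le2\,|\langle\bar b-b^\circ,D/|D|\rangle|+2|b^\circ-B(u)|+6\gamma N.$$

The direction $D/|D|$ belongs to a fixed set of at most $|\mathcal G|^N$ vectors. Apply (3) with $p=N\ln|\mathcal G|+5$, followed by Markov's inequality and a union bound. Apply Markov's inequality to (2) as well. Since $N\le\sigma^2$, the first two terms total at most $C_\gamma N/\sqrt{C'}$ with probability at least $0.9$.

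For $C'$ large, Proposition 1 now gives $\operatorname{dist}(\hat u,u)\le e_0$ with probability at least $0.9$.

### 3.2 The Frequentist Stage

Given $\hat u\in\mathbb T^m$, let $P$ be the orthogonal projection onto the space of vectors

$$\big(B(\hat u)_{jk}\,(f_j+f'_k+f''_{j+k})\big)_{j,k},\qquad f,f',f''\in\mathbb C^m.$$

This space has dimension at most $3m$, so $P\bar b$ can be stored as $3m$ running averages.

**Estimator E2** (with target $e$)**:** *Run one round of size $m$, storing only $\hat u$, $\hat r$ and $P\bar b$. Return a minimizer $u^+$ of $|P(\bar b-B(v))|$ over all $v\in\mathbb T^m$ with $|v-\hat u|\le3e\sqrt m$.*

**Proposition 2** *There is a constant $e_0>0$ with the following property. Suppose that $m\geq8$, $e\le e_0$ and $\operatorname{dist}(\hat u,u)\le3e$. Then, except with probability $C\sigma^6/(nme^2)$, we have $\operatorname{dist}(u^+,u)\le e$ and $|\hat r-r|\le e\sqrt m$.*

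**Proof:** Write a feasible $v$ as $v_k=\hat u_k(1+h_k)$. Then $|h|^2\le9e^2m$ and $|h_k|\le2$. Expand $B(v)$ in $h$. The constant and linear terms lie in the range of $P$. Any two of $j,k,j+k$ determine the third, so the remaining terms have total norm at most $5|h|^2$. Hence $|(I-P)B(v)|\le45e^2m$.

A rotation of $u$ is feasible, so $|P(B(u^+)-B(u))|\le2|P(\bar b-B(u))|$. Proposition 1 gives

$$\operatorname{dist}(u^+,u)\le C_1\big(e^2+|P(\bar b-B(u))|/m\big)$$

for an absolute constant $C_1\ge1$. Choose $e_0=1/(4C_1)$.

Apply (3) with $p=2$ to an orthonormal basis of the range of $P$. Together with (2), this gives $E|P(\bar b-B(u))|^2\le Cm\sigma^6/n$. Also $E|\hat r-r|^2\le C\sigma^6/n$. Markov's inequality finishes the proof. *Q.E.D.*

**Proof of Theorem 1(a):** Run E1, and then two series of rounds of E2.

*Growth.* While $m<M$, replace $m$ by $\min\{M,\lfloor(1+e_0^2)m\rfloor\}$ and give the new phases arbitrary values. The distance increases from at most $e_0$ to at most $\sqrt5\,e_0$. Run E2 with target $e_0$ and $n=\lceil C'\sigma^6/\sqrt{Nm}\rceil$.

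Since $N\ge C$, the sizes grow geometrically until they reach $M$. These rounds therefore use $O(\sigma^6/N)$ scans. Their failure probabilities sum to at most $(C/C')\sum\sqrt{N/m}$, which is below $0.1$ for large $C'$.

*Refinement.* With $m=M$, use the targets $e=e_0/2,e_0/4,\dots$, stopping after the first that is at most $\varepsilon/8$. Take $n=\lceil C'\sigma^6/(Me\varepsilon)\rceil$. These rounds use $O(\sigma^6/(M\varepsilon^2))$ scans. Their failure probabilities sum to at most $(C/C')\sum\varepsilon/e<0.1$.

Output $\hat x_k=\hat r_k\hat u_k$. If no round fails, the error is at most $3e\sqrt M\le\varepsilon|x|$, because $|x|\ge\sqrt M/2$.

The scheme stores $O(N^2+M)$ numbers. Keep each in fixed point, with resolution $(\varepsilon/\sigma)^{C}$ and range $(\sigma/\varepsilon)^{C}$. The number of scans, the dimensions and the second moments are all polynomial in $\sigma/\varepsilon$. For large $C$, overflow thus has probability below $0.01$, and the rounding errors are absorbed in the bounds above. *Q.E.D.*

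## 4 Optimality

We now prove Theorem 1(b), under its hypotheses.

A heuristic differential equation explains the square root. Suppose the filter has learned $I$ nats about the phases. It can record about $S$ separate triple products, each of which yields $\sigma^{-6}$ nats per scan. It can also merge about $I^2$ further products into a few averages, as E2 does. This suggests

$$\dot I\lesssim(S+I^2)/\sigma^6,$$

and solutions of this inequality need time of order $\sigma^6/\sqrt S$ to escape. The propositions below establish a rigorous substitute for every filter.

### 4.1 The Likelihood of One Scan

Put $\ell=\lceil\log_2M\rceil+2$ and $\lambda=16/\sigma^2$. By hypothesis, $\ell^3M\lambda$ is at most a small constant.

Let $\nu$ be the law of a scan averaged over the phases $u$. Under $\nu$, the $y_k$ are independent, and the variables $\omega_k=y_k/|y_k|$ are uniform and independent of the moduli. Until Section 4.4, expectations over scans are taken under $\nu$.

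Let $\kappa_k=2r_k|y_k|/\sigma^2$, and let $\rho_n=I_n/I_0$, where the $I_n$ are the modified Bessel functions. The likelihood ratio of one scan with respect to $\nu$ is

$$L_u(y)=\int_0^{2\pi}\prod_k\frac{e^{\kappa_k\operatorname{Re}(\omega_k\bar u_ke^{-ik\theta})}}{I_0(\kappa_k)}\frac{d\theta}{2\pi}=\sum_{\alpha\in\mathbb Z^M:\ \sum k\alpha_k=0}\bar u^\alpha\prod_k\rho_{\alpha_k}(\kappa_k)\,\omega_k^{\alpha_k}.\tag{4}$$

The terms of (4) are orthogonal. For $n\ge0$, the Bessel series gives $0\le\rho_{\pm n}(\kappa)\le(\kappa/2)^n/n!$. Moreover, $\kappa_k/2\le2(1+|\xi_k|)/\sigma$ and $E(1+|\xi_k|)^{2n}\le4^nn!$. So a term of degree $d=\sum|\alpha_k|$ has mean square at most $\lambda^d$.

There are no terms of degree one or two. There are at most $(2M)^{d-1}$ terms of degree $d$, and at most $(2M)^{d-2}$ of these have some $|\alpha_k|\ge2$. Write

$$g=L_u-1=\sum_{d=3}^{\ell}g_d+g_{\rm rem},$$

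where $g_d$ collects the terms of degree $d$ with all $|\alpha_k|\le1$. Summing geometric series gives, for every $u$,

$$Eg^2\le8M^2\lambda^3\le1/M,\qquad Eg_{\rm rem}^2\le12M\lambda^3.\tag{5}$$

We also need a fourth moment. Apply Jensen's inequality to the integral in (4), and use $1\le I_0(s)\le e^{s^2/4}$. This gives

$$EL_u^\ell\le\prod_kEe^{\ell^2\kappa_k^2/4}\le e^{C\ell^2M/\sigma^2}\le2.$$

Thus $\|g\|_\ell\le3$. Splitting at $|g|=6$ gives $Eg^4\le36Eg^2+6^42^{-\ell}\le C/M$. Since $Eg=0$ and $|g|^3\le g^2+g^4$,

$$EL_u^4\le1+C/M.\tag{6}$$

### 4.2 A Moment Inequality

Call $\mathcal T\subset\{1,\dots,M\}^d$ *Latin* if any $d-1$ coordinates of an element determine the remaining one.

The following inequality limits what a filter gains from partial knowledge of the map. It is essential that the moments grow only linearly in $p$, whatever the degree. The proof uses a two-norm bound of the kind studied in [21], and the iteration of matrix Khintchine inequalities from [22].

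**Proposition 3** *Let $3\le d\le\ell$, and let $\mathcal T$ be Latin. Let $a^1,\dots,a^d$ be independent and uniform on $\mathbb T^M$, and put $U=(a^1_{k_1}\cdots a^d_{k_d})_{k\in\mathcal T}$. If $K$ is a square matrix with $\|K\|\le1$, then for $p\ge2$,*

$$\big\|\,|KU|\,\big\|_p\le(C\ell)^{d-1}\big(\|K\|_F+pM^{(d-3)/2}\big).$$

**Proof:** Let $\mathcal B=\{a\in\mathbb C^M:\max_j|a_j|\le1,\ |a|^2\le p\}$. We first show that every seminorm $\Phi$ satisfies

$$\|\Phi(a)\|_p\le2E\Phi(a)+C\sup_{\mathcal B}\Phi\tag{7}$$

for $a$ uniform on $\mathbb T^M$. Apply F1 to $\mathcal A=\{\Phi\le2E\Phi\}$. Then $a=a'+a''$, with $\Phi(a')\le2E\Phi$, $|a''|=D$ and $\max_j|a''_j|\le2$. So $a''$ lies in $2\max\{1,D/\sqrt p\}\,\mathcal B$. Since $\|D\|_p\le C\sqrt p$, (7) follows.

Now apply (7) to $a^1,\dots,a^d$ in turn, each time moving the supremum inside the expectations already taken. We obtain

$$\big\|\,|KU|\,\big\|_p\le C^d\sum_{J\subset\{1,\dots,d\}}E\sup_{a^b\in\mathcal B,\ b\in J}|KU|,$$

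where the expectation is over the vectors with index outside $J$. There are three cases.

*Case $J=\emptyset$.* The entries of $U$ are orthonormal random variables, so the term is at most $\|K\|_F$.

*Case $|J|\ge2$.* At most $M^{d-3}$ elements of $\mathcal T$ have two prescribed coordinates. Hence $|KU|^2\le|U|^2\le p^2M^{d-3}$.

*Case $|J|=1$, say $J=\{1\}$.* Let $v_k$, $k\in\mathcal T$, be the columns of $K$, and let $\mathbf e_j$ be the standard basis of $\mathbb C^M$. Define

$$\delta_j=M^{d-3}+\sum_{k:\,k_1=j}|v_k|^2,\qquad G=\sum_{k\in\mathcal T}a^2_{k_2}\cdots a^d_{k_d}\,\delta_{k_1}^{-1/2}\,v_k\mathbf e_{k_1}^{\top}.$$

For $a^1\in\mathcal B$,

$$|KU|\le\|G\|\Big(\sum_j\delta_j|a^1_j|^2\Big)^{1/2}\le\|G\|\big(pM^{d-3}+\|K\|_F^2\big)^{1/2}.$$

It remains to show that $E\|G\|\le(C\ell)^{d-1}$.

Apply F2 to $a^2,\dots,a^d$ in turn. All the matrices involved have dimensions at most $M^{2d}$, so each application costs a factor $C\ell$. Thus $E\|G\|\le(C\ell)^{d-1}\max_R\|G_R\|$, where $R$ ranges over the subsets of $\{2,\dots,d\}$. The deterministic matrix $G_R$ has block rows indexed by $k_R$ and columns indexed by the other coordinates $k_{R^c}$. Its block is $\delta_{k_1}^{-1/2}v_k$ if $k\in\mathcal T$, and zero otherwise.

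If $|R|=d-1$, then $k_R$ determines $k_1$. The columns of $G_R$ then have disjoint supports and norms at most one, so $\|G_R\|\le1$.

If $|R|\le d-2$, each $k_{R^c}$ has at most $M^{d-3}$ completions in $\mathcal T$. Using $\|K\|\le1$ in each block row, we get

$$|G_Rz|^2\le\sum_{k\in\mathcal T}|z_{k_{R^c}}|^2/\delta_{k_1}\le|z|^2.$$

So $\|G_R\|\le1$ for every $R$. *Q.E.D.*

### 4.3 The Information in One Window

In this subsection, $V$ is any function of at most $M$ scans that takes at most $2^S$ values. The phases $u$ are uniform and independent of the scans, and $L^p$ norms are taken over $u$.

**Proposition 4** *Let $H(u)^2=E\big[E[\sum_i g(y_i)\mid V]^2\big]$. For $p\ge2$,*

$$\|H\|_p\le C\ell^{9/2}\sqrt M\,\sigma^{-3}(\sqrt S+p).$$

**Proof:** $H$ is a seminorm of $g$, so we can treat the parts of $g$ separately. By (5), $g_{\rm rem}$ contributes at most $CM\sigma^{-3}$. This is within the bound, because $S\ge M$.

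Fix $d$, and colour the frequencies independently and uniformly with $d$ colours. A given set of $d$ frequencies receives distinct colours with probability $d!/d^d\ge e^{-d}$. For a colouring and a sign pattern $s\in\{\pm1\}^d$, the set

$$\mathcal T=\Big\{k:\ k_b\text{ has colour }b\text{ for each }b,\ \ \sum_bs_bk_b=0\Big\}$$

is Latin.

Put $\zeta_k=\lambda^{-1/2}\rho_1(\kappa_k)\omega_k$, so that $|\zeta_k|\le(1+|\xi_k|)/2$ and $E|\zeta_k|^2\le1$. For $k\in\mathcal T$, let $Z_k(y)=\prod_b\zeta_{k_b}$ and $U_k=\prod_bu_{k_b}$, with the $b$-th factor conjugated in both products when $s_b=-1$. Then

$$g_d=\lambda^{d/2}\,\frac{d^d}{d!}\,E_{\rm colouring}\sum_s\sum_{k\in\mathcal T}Z_k(y)\bar U_k.\tag{8}$$

Fix the colouring and $s$. The colour classes are disjoint, so $U$ has the law considered in Proposition 3. Set

$$\mu=E\Big[\sum_iZ(y_i)\,\Big|\,V\Big],\qquad\Gamma=E\mu\mu^*.$$

The seminorm of the inner sum in (8) is $|\Gamma^{1/2}U|$. The entries of $Z$ are centred and orthogonal, with variance at most one, so $\|\Gamma\|\le M$. We claim that

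$$\operatorname{tr}\Gamma\le(C\ell)^{d+2}\,S\,M^{d-2}.\tag{9}$$

For each scan $i$ and each frequency $l$ of colour $d$, write $y_{il}=\epsilon_{il}y'_{il}$. Here the $\epsilon_{il}$ are independent uniform signs, independent of $y'$, and $y'$ has the same law as $y$. Set $y_{il}=y'_{il}$ for the other frequencies.

Then $\sum_iZ(y_i)=A\epsilon$, where the column $A_{il}$ is $Z(y'_i)$ restricted to the tuples with $k_d=l$. By Pinsker's inequality and the independence of the signs,

$$E\big[\,|E[\epsilon\mid V,y']|^2\,\big|\,y'\big]\le2\sum_{i,l}I(\epsilon_{il};V\mid y')\le2S\ln2,$$

where the mutual information is computed at the fixed value of $y'$. Jensen's inequality now gives $\operatorname{tr}\Gamma\le2S\,E\|A\|^2$.

Write $AA^*=\sum_iT_i$, with $T_i=\sum_lA_{il}A_{il}^*$. These matrices are independent, and $\|ET_i\|\le1$. For fixed $i$, the columns $A_{il}$ have disjoint supports of size at most $M^{d-2}$. Since $d\le\ell$,

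$$E\max_i\|T_i\|\le M^{d-2}E\max_{i,k}|\zeta_{ik}|^{2d}\le M^{d-2}(C\ell)^d.$$

The logarithm of the dimension is at most $\ell^2$, so F3 proves (9).

Apply Proposition 3 with $K=(\Gamma/M)^{1/2}$. By (8) and (9), the contribution of $g_d$ to $\|H\|_p$ is at most

$$(C\ell)^{3d/2}\,(M\lambda)^{(d-3)/2}\,\sqrt M\,\lambda^{3/2}(\sqrt S+p).$$

As $\ell^3M\lambda$ is small, the sum over $d$ is at most twice the term $d=3$. *Q.E.D.*

We next include all interactions between different scans of the window.

**Proposition 5** *Let $\chi(u)^2$ be the chi-square divergence of the law of $V$ under the map with phases $u$ from its law under $\nu$. For $p\ge4$,*

$$\|\chi\|_p^2\le C\ell^{11}M\sigma^{-6}(S+p^2).$$

**Proof:** Suppose there are $w\le M$ scans, and put $L_Q=\prod_{i\in Q}L_u(y_i)$. Telescoping the full product in a uniformly random order gives

$$\prod_{i=1}^wL_u(y_i)-1=\sum_{m=0}^{w-1}\frac1{w-m}\ \underset{|Q|=m}{\operatorname{ave}}\ L_Q\sum_{i\notin Q}g(y_i).\tag{10}$$

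The quantity $\chi(u)$ is the $L^2$ norm of the conditional expectation of (10) given $V$.

Consider one set $Q$. Once the scans $y_Q$ are fixed, $V$ is an $S$-bit function of the other scans. Let $H(u,y_Q)$ be the corresponding quantity in Proposition 4. Conditioning on $y_Q$ as well as on $V$ can only increase the $L^2$ norm. So the term for $Q$ contributes at most

$$\big(E_{y_Q}L_Q^2H^2\big)^{1/2}\le\big(EL_Q^4\big)^{1/4}\big(E_{y_Q}H^4\big)^{1/4}\le C\big(E_{y_Q}H^p\big)^{1/p},$$

where we used (6) and $|Q|\le M$.

Take the $L^p$ norm over $u$, and apply Proposition 4 for each fixed $y_Q$. The coefficients in (10) sum to at most $\ell$, which gives the claim. *Q.E.D.*

### 4.4 Accumulating the Information

**Proof of Theorem 1(b):** By averaging, we may fix the random seed. Split the $t$ scans into $n=\lceil t/M\rceil$ windows of at most $M$ scans each. Let $V_j$ be the state after window $j$.

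We compare two laws, under both of which $u$ is uniform. Under $\mathbb P$, the scans come from the map with phases $u$. Under $\mathbb P_0$, they are independent draws from $\nu$, independent of $u$.

*Success is unlikely under $\mathbb P_0$.* If $|\hat x-x^\theta|\le|x|/2$, then $\hat x\ne0$ and

$$\operatorname{Re}\langle\hat x/|\hat x|,x^\theta\rangle\ge\tfrac{\sqrt3}2|x|.$$

Also $|x^\theta-x^{\theta'}|\le M|\theta-\theta'|\,|x|$. So this inner product is at least $|x|/2\ge\sqrt M/4$ at one of $26M$ equally spaced headings. Under $\mathbb P_0$, the estimate is independent of $u$. Hoeffding's inequality therefore gives

$$\mathbb P_0(\text{success})\le26Me^{-M/128}\le e^{-M/200}.\tag{11}$$

*The likelihood ratio grows slowly.* Put $N=\min\{M,\sqrt S\}$ and $p=N/400$. Since $N\ge\sqrt M$ and $M$ is large, we have $p\ge10$.

Let $R_j$ be the likelihood ratio of $(u,V_1,\dots,V_j)$ under $\mathbb P$ with respect to $\mathbb P_0$, with $R_0=1$. Let $\tau$ be the first $j$ with $R_j>e^p$, or infinity if there is none.

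Given $V_{j-1}$, the state $V_j$ is an $S$-bit function of one window. Let $\chi_j(u,V_{j-1})$ be the corresponding quantity in Proposition 5. Put $W_j=R_{j-1}1\{\tau\ge j\}$. By the chain rule, and because relative entropy is at most chi-square divergence,

$$\mathbb E\ln R_{\tau\wedge n}\le\sum_{j=1}^n\mathbb E_0[W_j\chi_j^2].$$

We have $0\le W_j\le e^p$ and $\mathbb E_0W_j\le1$. So the norm of $W_j$ in $L^{p/(p-2)}(\mathbb P_0)$ is at most $e^2$. Under $\mathbb P_0$, the phases are independent of $V_{j-1}$. If $S\le M^2$, Hölder's inequality and Proposition 5 give

$$\mathbb E\ln R_{\tau\wedge n}\le C\ell^{11}\,nM\sigma^{-6}N^2.\tag{12}$$

If $S>M^2$, or if memory is unlimited, take $N=M$ and let $V_j$ contain all the scans so far. By (5), each scan has relative entropy at most $CM^2\sigma^{-6}$ from $\nu$. So (12) holds in this case without the factor $\ell^{11}$.

*Conclusion.* The negative part of $\ln R_{\tau\wedge n}$ has expectation at most $\mathbb E[1/R_{\tau\wedge n}]\le1$. Hence

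$$p\,\mathbb P(\tau\le n)\le1+\mathbb E\ln R_{\tau\wedge n}.$$

On the event $\{\tau>n\}$ we have $R_n\le e^p$. Combining these facts with (11) and (12) gives

$$\frac12\le\mathbb P(\text{success})\le e^{p-M/200}+\frac1p+C\ell^{11}\,nM\sigma^{-6}N.$$

The first two terms total less than $1/4$. Thus $t+M\ge nM\ge c\sigma^6/(\ell^{11}N)$. The right side is at least $cM^2/\ell^2$, which exceeds $2M$ for large $M$. This proves the bound for $S$-bit filters. The same argument without $\ell^{11}$ proves the bound for unlimited memory. *Q.E.D.*

## 5 Application: Simultaneous Localization and Mapping (SLAM)

In Problem 2, the robot has no information about its heading. We now give it a known initial heading and odometry, and show that the law persists. Let

$$\theta_1=0,\qquad\theta_{i+1}=\theta_i+a_i+w_i\pmod{2\pi}.$$

The filter chooses the turn $a_i$ from its current state. The errors $w_i$ are independent and identically distributed, and independent of the range noise.

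**A 2** *The error $w_i$ has density at least $\beta/(2\pi)$ on the circle, for some $\beta>0$.*

Gaussian odometry noise with any fixed positive variance satisfies A 2 with constant $\beta$.

**Theorem 2** *Assume A 1 and A 2, let $M\ge C$, and put $J=\lceil10\beta^{-1}\ln\sigma\rceil$. Theorem 1(a) holds unchanged in the SLAM model. If $\sigma\ge2$, $\sigma^2\ge CJM\log^3M$ and $S\ge M$, then every $S$-bit filter that reaches accuracy $1/2$ on every map, with probability at least $2/3$, uses at least*

$$\frac{c\,\sigma^6}{J^3\min\{M,\sqrt S\}\log^{11}M}\ \text{ scans.}$$

**Proof:** Section 3 used only the fact that the de-rotated range errors are independent Gaussians. This remains true, because each heading is determined before its range noise is drawn.

For the lower bound, suppose the filter uses $t\le\sigma^6$ scans, as otherwise there is nothing to prove. We turn it into an $S$-bit filter for Problem 2 with noise variance $\sigma^2/J$.

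By A 2, each $w_i$ can be generated by tossing a coin. With probability $\beta$ it is uniform, and otherwise it follows a residual law. The uniform errors cut time into blocks. Every block after the first starts at a uniform heading independent of the past.

We may start the first block at a uniform heading too. This only replaces the map by one of its rotations, which does not affect the guarantee.

Put the coins and the residual errors in the random seed. Some block has more than $J$ scans with probability at most $t(1-\beta)^J\le\sigma^{-4}$. In that event the simulation gives up.

To simulate a block, read one scan $y'=x^\theta+\sigma J^{-1/2}\xi'$ of Problem 2. Draw independent standard complex Gaussian vectors $z_1,\dots,z_J$, and let $\bar z$ be their average. A covariance calculation shows that, given $\theta$, the vectors

$$y'+\sigma(z_j-\bar z),\qquad j=1,\dots,J,$$

are independent scans at heading $\theta$ with noise variance $\sigma^2$. Feed as many of them to the filter as the block requires. Rotate each one first by the sum of the turns and residual errors so far in the block.

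All of this takes place within a single update, so only the filter's $S$ bits are carried forward. The resulting filter uses at most $t$ scans and succeeds with probability at least $2/3-\sigma^{-4}\ge1/2$. Theorem 1(b), with $\sigma^2/J$ in place of $\sigma^2$, gives the bound. *Q.E.D.*

## 6 Conclusion

We have determined, up to logarithmic factors, the trade-off between memory and the number of scans for mapping a range profile from unknown headings at high noise. With $S$ bits, the best a filter can do is to treat about $\min\{M,\sqrt S\}$ components jointly and average the rest. Nearly linear memory suffices for consistency and for the optimal rate of refinement. Obtaining a first map as early as the Bayes filter does requires nearly quadratic memory.

We have not determined the trade-off for $\sigma^2\ll M$, for planar poses, or for scans with occlusion. The best trade-off attainable in polynomial computing time also remains open.

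## References

[1] S. Chakravorty and R. Saha, "A frequentist approach to mapping under uncertainty."

[2] H. Durrant-Whyte and T. Bailey, "Simultaneous localization and mapping: Part I," *IEEE Robotics and Automation Magazine*, 2006.

[3] U. Frese, "A discussion of simultaneous localization and mapping," *Autonomous Robots*, 2006.

[4] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, 2019.

[5] Z. Dou, Z. Fan, and H. H. Zhou, "Rates of estimation for high-dimensional multireference alignment," *Ann. Statist.*, 2024.

[6] T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer, "Bispectrum inversion with application to multireference alignment," *IEEE Trans. Signal Process.*, 2018.

[7] A. Barnett, L. Greengard, A. Pataki, and M. Spivak, "Rapid solution of the cryo-EM reconstruction problem by frequency marching," *SIAM J. Imaging Sci.*, 2017.

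[8] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[9] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[10] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[11] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

[12] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[13] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[14] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[15] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

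[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[17] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] A. K. Kuchibhotla and A. Chakrabortty, "Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression," *Information and Inference*, 2022.

[20] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[21] S. J. Dilworth and S. J. Montgomery-Smith, "The distribution of vector-valued Rademacher series," *Ann. Probab.*, 1993.

[22] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," *Duke Math. J.*, 1993.
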